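# A Sharp Damping Threshold for Identification Without Strict Margins in Sparse Primal–Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the primal–dual flow for the LASSO identifies, by a deadline, zero coefficients whose dual margin vanishes. The corresponding columns must be orthogonal to the support columns. This is automatic at the critical penalty, where the solution is zero. Under this condition the answer depends on the damping $\gamma$. Let $L$ be the norm of the zero-margin block and $\sigma$ its least stretch on nonnegative vectors. For nonnegatively correlated columns, deadlines exist exactly when $\gamma<2\sigma$. For general columns, we prove that the worst-case threshold is
$$(4.573\ldots+o(1))\,\sigma^2/L\qquad(\sigma/L\to0).$$
The constant is determined by an extremal problem of Garsia, Rodemich, and Rumsey for positive definite functions. Below the threshold, the final phase of identification has an explicitly bounded duration, without rank or uniqueness assumptions. Sharpness comes from travelling waves that reactivate every coordinate forever, although the design is invertible and every submodel is underdamped.

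**AMS classification.** Primary 90C25; Secondary 34A60, 42A82, 47H05.

## 1. Introduction

The LASSO [14] selects features by setting regression coefficients to zero. An optimization method reveals this selection exactly only if those coefficients reach zero in finite time and stay there. The usual guarantees require a strict dual inequality for each discarded feature. This inequality fails at the penalty values where a feature is about to enter the model.

Given $B\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$, and $\lambda,\gamma>0$, put $g=\lambda\|\cdot\|_1$. Saoud [13] studies the flow
$$\dot x+\partial g(x)\ni-B^\top y,\qquad \dot y=Bx-b-\gamma y, \tag{1}$$
whose primal equilibria minimize $g(x)+\|Bx-b\|^2/(2\gamma)$. The minimizers depend on $\gamma$ and $\lambda$ only through their product. With that product fixed, $\gamma$ is a free damping parameter.

The gap and invariant-ball deadlines of [13] cover coordinates with $|B_i^\top y_*|<\lambda$, where $y_*$ is the dual optimum. A scalar example with $B=1$ and $\gamma=5/2$ shows that a coordinate with zero margin may never reach zero [13, Remark 2]. That example is overdamped. We ask whether weaker damping can replace the strict margin, and how weak it must be.

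Liang, Fadili, and Peyré prove identification for primal–dual splitting under nondegeneracy [10]. Without nondegeneracy, mirror stratification confines the support between two sets [8]. The bounds of Díaz, Izquierdo Lehmann, Lu, and Yang also allow degeneracy, but leave the degenerate indices undetermined [7]. The closest result is due to Liu, Lu, and Ge, who prove that the primal–dual hybrid gradient method identifies the degenerate indices of every solvable linear program [12, Theorem 3]. Their saddle function is bilinear, with no counterpart of the term $-\gamma y$. We determine how much of this term identification tolerates in (1).

After an exponential rescaling, the zero-margin coordinates become the velocities of coupled oscillators that can move in only one direction. Finite stopping under dry friction is classical when the limiting force lies in the interior of the friction set [2], and it can fail on the boundary [1, Proposition 2.14]. Our oscillators have *negative* viscous damping. Their energy increases, so the main question is whether it stays bounded.

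Proposition 3.1 shows that deadlines require the zero-margin columns to be orthogonal to the support columns. Under this condition, the scalar case suggests the threshold $\gamma=2\sigma$, and Proposition 3.3 confirms it for nonnegative correlations. In general, this guess is wrong by an unbounded factor. Our main result, Theorem 5.3, gives the worst-case threshold over all dimensions:
$$\gamma_c(\sigma,L)\ge\frac{\sigma^2}{4L},\qquad \lim_{\sigma/L\to0}\frac{L\,\gamma_c(\sigma,L)}{\sigma^2}=\frac{\pi}{0.686981\ldots}=4.573\ldots .$$
The denominator is the constant of Garsia, Rodemich, and Rumsey [9]. It appears because the velocities are nonnegative and nearly band-limited in time.

Several tools are borrowed. Pairing a reaction force with time shifts of the velocity is the idea behind the Zames–Falb multipliers [16]. Lemma 2.2 uses concentration–compactness [11]. The wave construction adjusts two parameters to control scaling and translation, as in modulation theory [15]. Travelling pulses are also known in ring models of rectifying neurons with adaptation [3].

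Section 2 fixes the notation and introduces the extremal constant. Section 3 reduces the flow to the oscillator system. Section 4 proves the deadlines, and Section 5 constructs the waves. Section 6 states the limits of the results.

## 2. Problem setting and preliminaries

We use the following facts from [6, Theorem 3.1] and [13, Section 2 and Theorem 3.3]. The flow (1) is a nonexpansive semigroup with Lipschitz trajectories. Its equilibrium set $\Omega$ consists of the pairs $(x_*,y_*)$ satisfying
$$Bx_*-b=\gamma y_*,\qquad -B^\top y_*\in\partial g(x_*).$$
Here $y_*$ is unique and $x_*$ ranges over the primal minimizers. Every trajectory converges to a point of $\Omega$.

Let $S$ be the union of the supports of all minimizers, and put $N=\{i:|B_i^\top y_*|<\lambda\}$. The remaining indices form the *tied* set $T$. We assume $n=|T|\ge1$. After changing signs of columns and coordinates,
$$-B_i^\top y_*=\lambda\qquad(i\in S\cup T).$$
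All minimizers are then nonnegative. By averaging, we fix one with $x_{*,S}>0$. Set
$$A=B_T,\qquad G=A^\top A,\qquad \sigma_T=\min\{\|Au\|:u\ge0,\ \|u\|=1\}.$$
For $u\ge0$ we have $-y_*\cdot Au=\lambda\|u\|_1$. Hence $\sigma_T\ge\lambda/\|y_*\|>0$, whatever the rank of $A$. The letters $\sigma,L$ denote bounds
$$0<\sigma\le\sigma_T,\qquad \|A\|\le L. \tag{2}$$
They remain valid when columns of $A$ are deleted.

**Definition 2.1 (Deadlines).** The data *admit deadlines* if, for each bounded set of initial states, there is a time $t_1$ such that all the corresponding solutions satisfy $x_{S^c}(t)=0$ for $t\ge t_1$.

Dots denote Euclidean products, and brackets denote $\mathrm L^2$ products. Vector inequalities and the parts $w^\pm=\max\{\pm w,0\}$ are taken componentwise. Write $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$, and let $\Pi$ be the Fourier projection onto $[-1,1]$. Define
$$\mathcal C=\{h\in \mathrm L^1(\mathbb R):h\ge0,\ \operatorname{supp}\hat h\subseteq[-1,1]\},\qquad c_*=\sup\{\|h\|_2^2:h\in\mathcal C,\ \|h\|_1=1\}.$$
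Thus $2\pi c_*$ is the supremum of $\int|\varphi|^2$ over continuous positive definite functions supported in $[-1,1]$ with $\varphi(0)=1$. Its value is $0.686981\ldots$ [9]. Our proofs need only $c_*\ge1/(3\pi)$, which follows by taking $\hat h=(1-|\omega|)^+$.

Let $PW$ be the space of complex $\mathrm L^2$ functions with spectrum in $[-\frac12,\frac12]$. The classical factorization theorem states that $\mathcal C=\{|\phi|^2:\phi\in PW\}$; see [4] and [5, Section 7.5].

**Lemma 2.2 (Nearly band-limited functions).** The supremum $c_*$ is attained at some $\Phi=F^2$ with $F\in PW$ real. For each $\varepsilon>0$ there is $C_\varepsilon$ such that every nonnegative $h\in\mathrm L^1\cap\mathrm L^2$ satisfies
$$\|h\|_2^2\le(c_*+\varepsilon)\|h\|_1^2+C_\varepsilon\|h-\Pi h\|_2^2. \tag{3}$$

*Proof.* *Step 1: a relaxed problem.* Consider sequences with $h_j\ge0$, $\|h_j\|_1\le1$, and $\|h_j-\Pi h_j\|_2\to0$. Let $c$ be the supremum of $\limsup\|h_j\|_2^2$ over them. Since
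$$\|\Pi h_j\|_2^2=\langle h_j,\Pi h_j\rangle\le\|\Pi h_j\|_\infty\le1/\pi,$$
we have $c_*\le c\le1/\pi$. A diagonal argument gives such a sequence with $\|h_j\|_2^2\to c$. After translation and extraction, $|\Pi h_j(0)|\ge c/2$ and $h_j\rightharpoonup h\in\mathcal C$ in $\mathrm L^2$. Then $\Pi h_j\to h$ pointwise and boundedly. Hence $h_j\to h$ locally in $\mathrm L^2$, and $a=\int h\in(0,1]$.

*Step 2: no splitting.* Since $(h_j-h)^-\le h$, this negative part tends to zero in $\mathrm L^1$ and $\mathrm L^2$. The positive parts therefore have mass at most $1-a+o(1)$ and vanishing high-frequency part. By homogeneity,
$$c\le\|h\|_2^2+c(1-a)^2\le c_*a^2+c(1-a)^2.$$
This forces $a=1$ and $c=c_*=\|h\|_2^2$. If (3) failed for every constant, counterexamples normalized by $\|h_j\|_2^2=c_*+\varepsilon$ would give $c\ge c_*+\varepsilon$.

*Step 3: a real factor.* Write $h=\phi_1^2+\phi_2^2$ with real $\phi_1,\phi_2\in PW$. Then
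$$\sqrt{c_*}\le\|\phi_1^2\|_2+\|\phi_2^2\|_2\le\sqrt{c_*}\,(\|\phi_1\|_2^2+\|\phi_2\|_2^2)=\sqrt{c_*}.$$
Normalizing a nonzero $\phi_i$ gives $F$. ∎

## 3. Reduction to one-sided oscillators

We first identify an obstruction that no choice of damping removes.

**Proposition 3.1 (Orthogonality is necessary).** If $B_S^\top B_T\ne0$, the data do not admit deadlines.

*Proof.* *Step 1: a separating vector.* There is $v_0$ with $B_S^\top v_0=0$ and $A^\top v_0>0$. Otherwise, the theorem of the alternative gives $B_Su_S+Au_T=0$ with $0\ne u_T\ge0$. Then $x_*+\varepsilon u$ satisfies the equilibrium conditions for small $\varepsilon>0$, contrary to the definition of $S$.

*Step 2: a slower mode.* Choose an eigenvector $a$ of $B_S^\top B_S$ such that $A^\top B_Sa$ has a negative entry. Its eigenvalue $\beta$ is positive. Put $\varphi(t)=\operatorname{Re}e^{zt}$, where $z^2+\gamma z+\beta=0$. Since $-\gamma<\operatorname{Re}z<0$, we have $\limsup_{t\to\infty} e^{\gamma t}\varphi(t)=+\infty$. For $0<\eta\le1$, the functions
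$$u_S=\varepsilon\eta(\dot\varphi+\gamma\varphi)a,\qquad u_{S^c}=0,\qquad v=\varepsilon(e^{-\gamma t}v_0+\eta\varphi B_Sa)$$
solve the linear system $\dot u_S=-B_S^\top v$, $\dot v=B_Su_S-\gamma v$.

*Step 3: late activation.* Near $(x_*,y_*)$, a curve $(x_*+u,y_*+v)$ with $u_{S^c}=0$ solves (1) exactly when it solves this linear system and $A^\top v\ge0$. Fix $\varepsilon$ so small that the curves above, and the solutions with the same initial states, stay in this neighborhood.

Given $t_1$, a small $\eta$ ensures $A^\top v>0$ on $[0,t_1]$. If $t_1$ were a deadline, the solution would have $x_{S^c}\equiv0$ and follow the curve forever. But an entry of $A^\top v$ becomes negative at some later time. ∎

For the rest of this section and in Section 4, assume $B_S^\top B_T=0$. This includes every problem at its critical penalty $\gamma\lambda=\|B^\top b\|_\infty$, where $S=\varnothing$. Consider locally Lipschitz solutions $(f,w)$, on $[0,\infty)$, of
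$$\dot f=\gamma f-w+r,\qquad \dot w=Gf,\qquad f\ge0,\quad r\ge0,\quad f\cdot r=0\quad\text{a.e.} \tag{4}$$
Since $\dot f_i=0$ almost everywhere on $\{f_i=0\}$, we have $r\le|w|$ almost everywhere.

**Lemma 3.2 (Reduction and lifting).**

(a) For each bounded set of initial states of (1), there is $t_0$ such that $x_N(t)=0$ for $t\ge t_0$ and
$$f(t)=e^{\gamma t}x_T(t_0+t),\qquad w(t)=e^{\gamma t}A^\top(y(t_0+t)-y_*)$$
solve (4).

(b) Suppose $(f,GU)$ solves (4), $\dot U=f$, and $e^{-\gamma t}(f,U)$ is bounded. For small $\varepsilon>0$, a solution of (1) is given by
$$x_T=\varepsilon e^{-\gamma t}f,\qquad x_{T^c}=x_{*,T^c},\qquad y=y_*+\varepsilon e^{-\gamma t}AU.$$

*Proof.* *Step 1: uniform entry.* The distance to $\Omega$ decreases to zero and is continuous in the initial state. By Dini's theorem, $y(t)\to y_*$ uniformly on bounded sets. After a common time, $|B_i^\top y|\le\lambda-\eta$ on $N$ for some $\eta>0$, and $B_i^\top y\le0$ on $T$.

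From then on, a nonzero $|x_i|$ with $i\in N$ decreases at rate at least $\eta$. A negative $x_i$ with $i\in T$ increases at rate at least $\lambda$. The trajectories are uniformly bounded, so $x_N=0$ and $x_T\ge0$ after a common time $t_0$.

*Step 2: the tied block.* Put $v=y-y_*$ and $\xi=-\dot x-B^\top y\in\partial g(x)$. The vector $\dot x_T+A^\top v=\lambda\mathbf 1-\xi_T$ is nonnegative and vanishes where $x_i>0$. Orthogonality gives $A^\top\dot v=Gx_T-\gamma A^\top v$. This proves (a).

*Step 3: lifting.* In (b), the dual equation holds by differentiation. The primal inclusion holds on $S$ by orthogonality, and on $N$ for small $\varepsilon$. On $T$, we have $\xi_T=\lambda\mathbf 1-\varepsilon e^{-\gamma t}r$. This is an admissible subgradient for small $\varepsilon$, because $0\le r\le|GU|$ and $f\cdot r=0$. ∎

**Proposition 3.3 (The classical damping threshold).** If $\gamma\ge2\sigma_T$, some solution of (1) has $x_T(t)\ne0$ for all $t$. If $\gamma<2\sigma_T$ and $G$ has nonnegative entries, the data admit deadlines.

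*Proof.* *Step 1: overdamping.* Let $u$ attain $\sigma_T$. Then $(G-\sigma_T^2I)u$ is nonnegative and orthogonal to $u$. Choose $\kappa\in(0,\gamma)$ with $\kappa^2-\gamma\kappa+\sigma_T^2=0$. Lemma 3.2(b) applies to $U=e^{\kappa t}u$, with $r=(G-\sigma_T^2I)U$.

*Step 2: nonnegative correlations.* Each $w_i$ in (4) is now nondecreasing. If $f_i(t_1)=0$ with $t_1>0$, then $w_i(t_1)\ge0$, since $\dot f_i\ge-w_i$. Afterwards $\dot f_i\le\gamma f_i$, so $f_i$ stays zero.

Put $\omega=(\sigma_T^2-\gamma^2/4)^{1/2}$, and suppose $f_i>0$ on $(0,\pi/\omega]$. Since $(Gf)_i\ge\sigma_T^2f_i$, the function $h=e^{-\gamma t/2}f_i$ satisfies $\ddot h+\omega^2h\le0$ there. Integration against $\sin\omega t$ gives $h(0)+h(\pi/\omega)\le0$, a contradiction. Thus $f(t)=0$ for $t\ge\pi/\omega$. ∎

For a single tie, this settles the question and explains the example in [13].

## 4. Energy estimates and margin-free deadlines

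With negative correlations, one coordinate can reactivate another. We control these exchanges through an energy. For a solution of (4), put $w_0=w(0)$, $U(t)=\int_0^tf$, and $\mathcal I(t)=\int_0^t\|f\|^2$. Pairing (4) with $f$ gives
$$\mathcal E:=\tfrac12\|f\|^2+\tfrac12\|AU\|^2+w_0^+\cdot U=\tfrac12\|f(0)\|^2+\gamma\mathcal I+w_0^-\cdot U. \tag{5}$$
Thus $\mathcal E$ is nondecreasing, $\|U\|^2\le2\mathcal E/\sigma^2$, and $|w_0|\cdot U\le2\mathcal E$.

**Lemma 4.1 (Shifted energy inequality).** Let $\chi\in W^{1,1}(\mathbb R)$ be real and even, with $\chi''$ a finite measure. For $t_1>0$ and $\phi=f\mathbf 1_{[0,t_1]}$,
$$-\langle\phi,\chi''*\phi\rangle-\langle G\phi,\chi*\phi\rangle\le(4\|\chi'\|_1+L\|\chi\|_1)\,\mathcal E(t_1). \tag{6}$$

*Proof.* *Step 1: shifted reactions.* Write $E=\mathcal E(t_1)$ and $R(s)=\int_0^{t_1}r(t)\cdot\phi(t-s)\,dt\ge0$. For $0<s<t_1$, let a subscript $s$ denote evaluation at $t+s$, and set
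$$Q=f\cdot f_s+AU\cdot AU_s+w_0\cdot(U+U_s).$$
Equation (4) gives $\dot Q=2\gamma f\cdot f_s+r\cdot f_s+r_s\cdot f$. Since $f\ge0$ and $0\le U(s)\le U(t_1)$,
$$R(s)+R(-s)\le Q(t_1-s)-Q(0)\le\mathcal E(t_1-s)+\mathcal E(t_1)\le2E.$$
Also $R(s)=0$ for $|s|\ge t_1$. As $\chi'$ is odd, $\int\chi'R\le\|\chi'\|_1E$.

*Step 2: integration by parts.* Pair $\dot f-\gamma f+w=r$ with $\chi'*\phi$ on $[0,t_1]$. The term containing $\gamma$ vanishes by oddness. The left side of (6) therefore equals
$$\int\chi'R-\big[f\cdot(\chi'*\phi)\big]_0^{t_1}-\big[GU\cdot(\chi*\phi)\big]_0^{t_1}-\big[w_0\cdot(\chi*\phi)\big]_0^{t_1}.$$
At each endpoint only half of the kernel contributes, and $\|f\|,\|AU\|\le\sqrt{2E}$ throughout. The first two brackets are thus bounded in absolute value by $2\|\chi'\|_1E$ and $L\|\chi\|_1E$. The oscillation of $\chi$ is at most $\|\chi'\|_1/2$, so the last is bounded by $\frac12\|\chi'\|_1|w_0|\cdot U(t_1)\le\|\chi'\|_1E$. ∎

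**Proposition 4.2 (Velocity budget).** Every solution of (4) satisfies $\mathcal I\le\tau\mathcal E$, with either choice
$$\tau=\frac{4L}{\sigma^2}\qquad\text{or}\qquad \tau=(2c_*+\varepsilon)\frac L{\sigma^2}+\frac{C_\varepsilon}{L}. \tag{7}$$
Here $\varepsilon>0$ is arbitrary, and $C_\varepsilon\ge1$ depends only on $\varepsilon$.

*Proof.* For $c>0$, the pair $(f(ct),cw(ct))$ solves (4) with $(A,\gamma)$ replaced by $(cA,c\gamma)$. We may therefore take $L=1$. Fix $t_1$ and $\phi$ as in Lemma 4.1.

*Step 1: the explicit constant.* Choose $\chi(s)=\frac12((1-|s|)^+)^2$. Then $\|\chi\|_1=\frac13$, $\|\chi'\|_1=1$, and $\chi''=\mathbf 1_{[-1,1]}-2\delta_0$. Nonnegativity gives $\langle\phi,\mathbf 1_{[-1,1]}*\phi\rangle\le\|U\|^2$. Hence (6) yields
$$\tfrac53\mathcal I\le\|U\|^2+\tfrac{13}3\mathcal E\le\tfrac{19}{3}\sigma^{-2}\mathcal E.$$

*Step 2: the sharp constant.* Take a smooth even function $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals one for $|\omega|\ge1+\varepsilon$. Define $\hat\chi=\zeta/\omega^2$. Both $\hat\chi$ and $\omega\hat\chi$ lie in $H^1(\mathbb R)$, so $\chi\in W^{1,1}$. Moreover, $\chi''+\delta_0$ is a Schwartz function. By Plancherel's theorem, (6) gives
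$$\big(1-(1+\varepsilon)^{-2}\big)\int_{|\omega|\ge1+\varepsilon}\|\hat\phi\|^2\le\int\zeta\Big(\|\hat\phi\|^2-\frac{\|A\hat\phi\|^2}{\omega^2}\Big)\le C_\varepsilon\mathcal E.$$
Apply (3), dilated to the band $[-1-\varepsilon,1+\varepsilon]$, to each $\phi_i$. Since $\|\phi_i\|_1=U_i$, summation gives
$$\mathcal I\le(c_*+\varepsilon)(1+\varepsilon)\|U\|^2+C'_\varepsilon\mathcal E.$$
Use $\|U\|^2\le2\mathcal E/\sigma^2$ and rename $\varepsilon$. ∎

When $\gamma\tau<1$, the budget bounds the energy. It also gives a stopping time that does not depend on the state.

**Theorem 4.3 (Margin-free deadline).** Let $\tau$ be as in (7), and assume $\vartheta=1-\gamma\tau>0$. Put $\varkappa=L/\sigma$ and $\Theta=4\varkappa^2\tau/\vartheta^2$. Every solution of (4) satisfies
$$f(t)=0\qquad\text{for }t\ge t_\sharp:=n\Theta\big(8+\log(n\varkappa^6)\big).$$
Consequently, the data admit deadlines: $x_{S^c}(t)=0$ for $t\ge t_0+t_\sharp$, with $t_0$ from Lemma 3.2.

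*Proof.* Delete the coordinates with $f_i\equiv0$. It suffices to show that one remaining coordinate vanishes permanently by time $t_\sharp/n$. We can then restart and repeat the argument at most $n$ times.

*Step 1: bounded energy.* Put $V=\|f\|^2+\|w^-\|^2/\sigma^2$. By (5) and Proposition 4.2,
$$\vartheta\mathcal E\le\tfrac12\|f(0)\|^2+\|w_0^-\|\sqrt{2\mathcal E}/\sigma.$$
Young's inequality gives
$$\mathcal E_\infty:=\lim_{t\to\infty}\mathcal E(t)\le2V(0)/\vartheta^2. \tag{8}$$
Thus $U$ increases to a finite limit $U_\infty$, and $w\to w_\infty$. By (5), $\|f\|$ converges, and its limit is zero because $\mathcal I$ is bounded. The inequality $\dot f\ge-w$ then gives $w_\infty\ge0$.

*Step 2: exponential decay.* The same inequality gives $\|w^-\|^2\le w^-\cdot\dot f$. Integration by parts, with $\|\dot w\|\le L^2\|f\|$, yields $\int_0^\infty\|w^-\|^2\le L^2\int_0^\infty\|f\|^2$. Hence
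$$\int_0^\infty V\le2\varkappa^2\tau\mathcal E_\infty\le\Theta V(0).$$
Restarting at time $t$ gives $\int_t^\infty V\le\Theta V(t)$. Therefore
$$\int_t^\infty V\le2\varkappa^2\tau\mathcal E_\infty e^{-t/\Theta}. \tag{9}$$

*Step 3: a limiting margin.* Let $W=w_{\infty,j}$ be the largest entry of $w_\infty$. The limit of (5) gives $\frac12\|AU_\infty\|^2+w_0\cdot U_\infty\ge0$, and so
$$w_\infty\cdot U_\infty\ge\tfrac12\|AU_\infty\|^2\ge\tfrac12\sigma^2\|U_\infty\|^2>0.$$
Thus $W>0$ and $\|U_\infty\|\le2\sqrt nW/\sigma^2$. Since $w_0^+\le w_\infty+|GU_\infty|$,
$$\mathcal E_\infty\le2w_\infty\cdot U_\infty+L^2\|U_\infty\|^2\le8n\varkappa^2W^2/\sigma^2.$$

*Step 4: one coordinate stops.* By (9), some time $t_1\le\Theta(1+\log(256n\varkappa^6))$ satisfies
$$\frac{2V(t_1)}{\vartheta^2}\le\frac{\mathcal E_\infty}{256n\varkappa^6}\le\frac{W^2}{32\sigma^2\varkappa^4}.$$
Apply (8) from time $t_1$. For $t\ge t_1$, it gives $\|f(t)\|\le W/(4L)$ and $\|U_\infty-U(t)\|\le W/(4L^2)$. Hence $w_j(t)\ge3W/4$.

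Since $\gamma<1/\tau\le L$, we have $\dot f_j\le-W/2$ whenever $f_j>0$. This coordinate is therefore permanently zero from time $t_1+1/(2L)\le t_1+\Theta\le t_\sharp/n$. ∎

## 5. Travelling waves and the sharp threshold

Near equality in Proposition 4.2 suggests that each coordinate should move in isolated pulses shaped like $\Phi$. We realize this with a pulse travelling around a long ring of features. The construction needs a quantitative form of the maximality of $\Phi$.

**Lemma 5.1 (Stability of the extremal profile).** For $h\in\mathcal C$, put $D(h)=c_*\int h-\langle\Phi,h\rangle$ and $e=h-\Phi$. Let $e_\perp$ be the component of $e$ orthogonal to $\Phi$ and $\Phi'$. Then $D(h)\ge0$. There is a constant $C$ such that
$$D(h)\ge\tfrac54\|e_\perp\|_2^2-C\|e\|_2^3\qquad\text{if }\|e\|_2\le1.$$

*Proof.* *Step 1: a trace bound.* Let $K$ be the positive operator on $PW$ with $\langle K\phi,\phi\rangle=\int\Phi|\phi|^2$. The reproducing kernel of $PW$ equals $1/(2\pi)$ on the diagonal, so $\operatorname{tr}K=1/(2\pi)\le3c_*/2$.

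The Euler–Lagrange equation for $F$ says that the projection of $F^3$ onto $PW$ is $c_*F$. This equation and its derivative read
$$KF=c_*F,\qquad KF'=\tfrac13c_*F'.$$
The remaining eigenvalues sum to at most $c_*/6$. Thus $K\preceq(c_*/6)I$ on $\{F,F'\}^\perp$.

*Step 2: expansion.* Write $h=|\phi|^2$, choosing the phase so that
$$\phi=aF+\eta,\qquad a\ge0,\qquad \eta=\beta F'+\zeta,\qquad \zeta\perp F,F'.$$
Then
$$D(h)=\langle(c_*-K)\phi,\phi\rangle\ge\tfrac23c_*\|\beta F'\|_2^2+\tfrac56c_*\|\zeta\|_2^2\ge0.$$
For the second claim we may assume $D(h)\le2\|e\|_2^2$, so $\|\eta\|_\infty\le\|\eta\|_2=O(\|e\|_2)$. The identity
$$e=(a^2-1)\Phi+a(\operatorname{Re}\beta)\Phi'+2aF\operatorname{Re}\zeta+|\eta|^2$$
gives first $a=1+O(\|e\|_2)$, and then $\|e_\perp\|_2\le2\|F\zeta\|_2+O(\|e\|_2^2)$. Finally,
$$4\|F\zeta\|_2^2=4\langle K\zeta,\zeta\rangle\le\tfrac23c_*\|\zeta\|_2^2\le\tfrac45D(h).$$
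Squaring the bound on $\|e_\perp\|_2$ completes the proof. ∎

**Theorem 5.2 (Persistent travelling waves).** Fix $q>0$, and put $\theta_0=\coth(q/2)/(2c_*)$. For $\sigma>0$, let $n$ be the least odd integer with $n\ge\sigma^{-3}$, and set $\ell=\pi n$ and $\kappa=q/\ell$. For all sufficiently small $\sigma$, there are

- a real symmetric circulant matrix $G$ of order $n$ with $\sigma^2I\preceq G\preceq(1+O(\sigma^2))I$,
- a damping $\gamma=(\theta_0+o(1))\sigma^2$, and
- a continuous $\ell$-periodic function $\psi\ge0$ that has zeros but does not vanish identically,

such that
$$f_j(t)=e^{\kappa t}\psi(t-\pi j),\qquad U(t)=\int_{-\infty}^tf,\qquad w=GU \tag{10}$$
solve (4).

*Proof.* We work in real $\mathrm L^2(\mathbb R/\ell\mathbb Z)$, with norm $\|h\|^2=\int_{-\ell/2}^{\ell/2}h^2$. When taking limits in $\mathrm L^1(\mathbb R)$ or $\mathrm L^2(\mathbb R)$, we restrict to this period and extend by zero. Constants $C$ depend only on $q$ and the fixed function $\Phi$.

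*Step 1: the design.* The frequencies are $\omega\in\frac2n\mathbb Z$, and none equals $\pm1$. Put $z=\kappa+i\omega$ and $k(\omega)=\sigma/(\sigma+\omega^2)$. For a real parameter $|\nu|\le C$, define
$$\Gamma_\nu(\omega)=(1-\sigma^2\nu)|z|^2+\sigma^2k(\omega)\qquad(|\omega|<1),$$
and extend it with period $2$. Since $\sigma^2(1-k)\le\sigma\omega^2$, we have $\sigma^2\le\Gamma_\nu\le1+C\sigma^2\le2$ for small $\sigma$.

Let $G$ be the circulant matrix with eigenvalue $\Gamma_\nu(\omega)$ on $(e^{-i\pi j\omega})_{j\in\mathbb Z/n\mathbb Z}$. It is real and symmetric because $\Gamma_\nu$ is real and even. Let $M_\nu$ be the Fourier multiplier with symbol $\sigma^{-2}(z+\Gamma_\nu/z)$ and domain $H^1$. For (10), with $\gamma=\theta\sigma^2$, Fourier expansion gives
$$(\dot f-\gamma f+w)_j=\sigma^2e^{\kappa t}(M_\nu\psi-\theta\psi)(t-\pi j).$$
We therefore seek a nonzero $\psi\in H^1$ with
$$\psi\ge0,\qquad M_\nu\psi-\theta\psi\ge0,\qquad \psi\,(M_\nu\psi-\theta\psi)=0. \tag{11}$$
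The resulting $f$ is locally Lipschitz, since $r\le|w|$.

The symbol of $M_\nu$ has positive real part, so $M_\nu$ is maximal monotone. Its imaginary part is $\sigma^{-2}\omega(1-\Gamma_\nu/|z|^2)$, which gives
$$\sigma^2\langle M_\nu\psi,\psi'\rangle\ge\|\psi'\|^2-2\|\psi\|^2. \tag{12}$$

*Step 2: the approximate profile.* Let $\Phi_\sigma=\sum_{j\in\mathbb Z}\Phi(\cdot+j\ell)$. It is a nonnegative trigonometric polynomial with frequencies in $(-1,1)$ and coefficients bounded by $1/\ell$. Thus $\Phi_\sigma$ and $\Phi_\sigma'$ are uniformly bounded. Since $\Phi$ and $\Phi'=2FF'$ are integrable, $\Phi_\sigma\to\Phi$ and $\Phi_\sigma'\to\Phi'$ in $\mathrm L^1$, and hence in $\mathrm L^2$.

On $(-1,1)$, the symbol of $M_\nu$ is $(2\sigma^{-2}-\nu)\kappa+i\nu\omega+k/z$. Therefore
$$M_\nu\Phi_\sigma=O(\sigma)\Phi_\sigma+\nu\Phi_\sigma'+W_\sigma,\qquad W_\sigma=\Sigma*\Phi*\big(\tfrac{\sqrt\sigma}2e^{-\sqrt\sigma|\cdot|}\big). \tag{13}$$
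The convolutions are on $\mathbb R$, and $\Sigma$ is the $\ell$-periodic function equal to $e^{-\kappa t}/(1-e^{-q})$ on $[0,\ell)$.

With $s_0=1/(e^q-1)$, the function $\Sigma$ takes values in $[s_0,s_0+1]$ and jumps between these endpoints at zero. The last factor in (13) is a symmetric probability density. Its width $\sigma^{-1/2}$ tends to infinity and is $o(\ell)$. Dominated convergence gives
$$s_0\le W_\sigma\le s_0+1,\qquad W_\sigma(t)\to s_0+\tfrac12=\theta_0c_*\quad\text{for each }t. \tag{14}$$

*Step 3: a truncated fixed point.* Fix $\delta\in(0,1]$, to be chosen in Step 6. For $\|h\|\le\delta$, write the orthogonal projection of $h$ onto the span of $\Phi_\sigma,\Phi_\sigma'$ as $h_\parallel=a_0\Phi_\sigma+a_1\Phi_\sigma'$. Set
$$\theta=\theta_0(1-2a_0),\qquad \nu=2\theta_0a_1,\qquad H=(1+\theta)(\Phi_\sigma+h).$$
Then $|\theta-\theta_0|+|\nu|\le C\|h\|$ and $\|H\|\le C$. We claim that
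$$\psi\ge0,\qquad \rho:=M_\nu\psi+\psi-H\ge0,\qquad \psi\rho=0 \tag{15}$$
has a unique solution, with $\|\psi\|+\|\psi'\|\le C$.

By Minty's theorem, $M_\nu\psi+\psi-j\psi^-=H$ is solvable for each $j\ge1$. Pairing with $\psi$ gives $\|\psi\|\le\|H\|$. Pairing with $\psi'$ and using (12) gives $\|\psi'\|\le C$, because $\langle\psi^-,\psi'\rangle=0$. For fixed $\sigma$, the equation then bounds $j\psi^-$ in $\mathrm L^2$. A subsequential limit as $j\to\infty$ solves (15). Monotonicity gives uniqueness.

Compactness and uniqueness show that $e=\psi-\Phi_\sigma$ depends continuously on $h$ and ranges over a relatively compact set. Compose this map with the projection onto the ball of radius $\delta$. Schauder's theorem gives $h$ such that
$$e=\alpha h,\qquad \alpha=\max\{1,\|e\|/\delta\}.$$
We will show that $\|e\|\to0$ as $\sigma\to0$.

*Step 4: testing against the profile.* We have $\langle\rho,e\rangle=-\langle\rho,\Phi_\sigma\rangle\le0$ and $\langle M_\nu e,e\rangle\ge0$. The choice of $\theta$ and $\nu$ gives
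$$\nu\Phi_\sigma'-\theta\Phi_\sigma=-\theta_0\Phi_\sigma+2\theta_0h_\parallel.$$
By (14), $\langle W_\sigma-\theta_0\Phi_\sigma,\Phi_\sigma\rangle\to0$. With $J=\langle W_\sigma-\theta_0\Phi_\sigma,\psi\rangle$, equation (13) therefore yields
$$J+\frac{2\theta_0}{\alpha}\|e_\parallel\|^2+\|e\|^2\le\frac{1+\theta}{\alpha}\|e\|^2+o(1). \tag{16}$$
Since $W_\sigma\ge s_0$, this also bounds the integral of $\psi$ over one period.

Take any sequence $\sigma\to0$. By the $H^1$ bound, the profiles are uniformly bounded, and a subsequence converges locally uniformly to an integrable $\psi_\infty\ge0$. Put $e_\infty=\psi_\infty-\Phi$. After further extraction, the following limits exist and are nonnegative:
$$d_1=\lim\int\psi-\int\psi_\infty,\qquad d_2=\lim\|\psi\|^2-\|\psi_\infty\|_2^2=\lim\|e\|^2-\|e_\infty\|_2^2.$$

*Step 5: the limit is band-limited.* Put $R(s)=\langle\rho,\psi(\cdot-s)\rangle\ge0$. The skew part of $M_\nu$ cancels in $R(s)+R(-s)$. Its symmetric part has a nonnegative symbol, and $\langle\rho,\psi\rangle=0$. Hence
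$$R(s)+R(-s)\le2\langle M_\nu\psi,\psi\rangle+C\le C.$$
Let $\varphi$ be a real even Schwartz function whose transform has compact support in $\{|\omega|>1\}$. Put $\chi=\varphi*\varphi$. Since $\langle\rho,\chi'*\psi\rangle=\int\chi'R$, the quantity $\langle M_\nu\psi,\chi'*\psi\rangle$ stays bounded.

On the support of $\hat\varphi$, we have $\omega^2(1-\Gamma_\nu/|z|^2)\ge c_\varphi>0$ for small $\sigma$. Therefore
$$\langle M_\nu\psi,\chi'*\psi\rangle\ge c_\varphi\sigma^{-2}\|\varphi*\psi\|^2.$$
It follows that $\varphi*\psi_\infty=0$ for all such $\varphi$, so $\psi_\infty\in\mathcal C$.

*Step 6: the truncation is inactive.* Use the limit in (14) on bounded intervals and the lower bound $s_0$ outside them. This gives
$$\liminf J\ge\theta_0D(\psi_\infty)+s_0d_1\ge0. \tag{17}$$
Since $\|e\|/\alpha\le\delta$, inequality (16) now gives $\lim\|e\|\le C\delta$. The estimate $\|e\|_\infty^2\le\|e\|^2/\ell+2\|e\|\|e'\|$ then gives $\limsup\|e\|_\infty\le C\sqrt\delta$.

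Integrate $\psi^2\le\|e\|_\infty\psi+\Phi_\sigma\psi$ over $t_1\le|t|\le\ell/2$. Letting $\sigma\to0$ and then $t_1\to\infty$, we obtain $d_2\le C\sqrt\delta\,d_1$.

Multiply (16) by $\alpha$, which lies in $[1,C/\delta]$, and discard the term $(\alpha-1)\|e\|^2\ge0$. By (17), the limit satisfies
$$\theta_0D(\psi_\infty)+s_0d_1+2\theta_0\|(e_\infty)_\parallel\|_2^2\le(\theta_0+C\delta)(\|e_\infty\|_2^2+d_2),$$
where the projection is now onto the span of $\Phi,\Phi'$. For small $\delta$, Lemma 5.1 turns this into
$$\theta_0\big(\tfrac54-C\delta\big)\|e_\infty\|_2^2+s_0d_1\le(\theta_0+C\delta)\big(\|e_\infty\|_2^2+C\sqrt\delta\,d_1\big).$$
Choose $\delta$ small, depending only on $q$ and $\Phi$. Then $e_\infty=0$ and $d_1=d_2=0$. The sequence was arbitrary, so $\|e\|\to0$.

*Step 7: the wave.* For small $\sigma$ we have $\alpha=1$, so $h=e$ and (15) becomes (11). Moreover, $\theta\to\theta_0$ and $\psi\ne0$. If $\psi$ had no zeros, then $M_\nu\psi=\theta\psi$. Taking means would give $\theta\ge\sigma^{-2}\Gamma_\nu(0)/\kappa\ge1/\kappa$, which is false for small $\sigma$. ∎

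We now combine the two bounds. For $0<\sigma\le L$, let $\gamma_c(\sigma,L)$ be the infimum of the dampings at which some problem, of any dimension, satisfies $B_S^\top B_T=0$ and (2) but does not admit deadlines.

**Theorem 5.3 (Sharp damping threshold).** We have
$$\frac{\sigma^2}{4L}\le\gamma_c(\sigma,L)\le2\sigma,\qquad \lim_{\sigma/L\to0}\frac{L\,\gamma_c(\sigma,L)}{\sigma^2}=\frac1{2c_*}=4.573\ldots .$$
Moreover, fix $C_0>1/(2c_*)$. For all sufficiently small $\sigma/L$, there is a problem with $\gamma<C_0\sigma^2/L$ such that:

- $B$ is square, with equal column norms and all singular values in $[\sigma,L]$;
- the unique minimizer is zero;
- along some solutions starting arbitrarily near the equilibrium, every primal coordinate vanishes and reactivates at arbitrarily late times.

*Proof.* *Step 1: general bounds.* Theorem 4.3 gives $\gamma_c\ge1/\tau$ for both choices in (7). This proves $\gamma_c\ge\sigma^2/(4L)$ and $\liminf L\gamma_c/\sigma^2\ge1/(2c_*)$. Proposition 3.3, applied to the scalar design $B=\sigma$ at its critical penalty, gives $\gamma_c\le2\sigma$.

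*Step 2: rescaling the wave.* Choose $q$ so large that $\theta_0<C_0$. Put $\epsilon=\sigma/L$, and apply Theorem 5.2 with small parameter $\epsilon(1+\epsilon)$. For small $\epsilon$, the singular values of $G^{1/2}$ lie in $[\epsilon(1+\epsilon),1+\epsilon]$.

Rescale time by $c=L/(1+\epsilon)$, as in Proposition 4.2, and put $B=cG^{1/2}$. Its singular values lie in $[\sigma,L]$, and its columns have equal norms because it is circulant. The damping becomes $\gamma=(\theta_0+o(1))\sigma^2/L$.

*Step 3: the regression problem.* Take any $\lambda>0$ and $b=\gamma\lambda B^{-1}\mathbf 1$. The unique equilibrium is $(0,-\lambda B^{-1}\mathbf 1)$, and every index is tied. The growth rate of the wave is $O(\epsilon)$ times its damping, so Lemma 3.2(b) applies. The lifted solutions have the stated behavior by (10). Since $C_0>1/(2c_*)$ was arbitrary, $\limsup L\gamma_c/\sigma^2\le1/(2c_*)$. ∎

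**Remark 1 (What the examples show).** In these examples $\gamma/\sigma\to0$. Every column submatrix has least singular value at least $\sigma$, so the primal motion on every fixed sign pattern is strongly underdamped. The failure is caused by switching between patterns.

The effect extends to nearby nondegenerate problems. Replacing $b$ by $(1-\eta)b$, with $0<\eta<1$, makes all margins strict. By continuous dependence, the identification time from the same initial state tends to infinity as $\eta\downarrow0$.

## 6. Conclusions

Weak damping can replace strict dual margins exactly when the tied columns are orthogonal to the support columns. The admissible damping is $\gamma<2\sigma_T$ for nonnegative correlations. In the worst case it is of order $\sigma^2/L$, with asymptotic constant $1/(2c_*)$. The same band-limited extremal function governs the energy estimate and shapes the waves that make it sharp.

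The results concern the continuous flow; the resolvent iteration is not treated. The explicit bound in Theorem 4.3 covers the phase after the entry time $t_0$, which we have not estimated. Without orthogonality, Proposition 3.1 excludes common deadlines but does not classify individual trajectories. The exact value of $\gamma_c(\sigma,L)$ at a fixed ratio $L/\sigma>1$ remains open.
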